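# Stochastic Rising Bandits That Are Both Rested and Restless: The Regret Exponent Is 5/7

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rising bandit, the payoff of an arm may grow because time passes (restless) or because the arm is pulled (rested). Either effect alone can be handled with regret $\widetilde O(T^{2/3})$, plus, in the rested case, a cumulative increment that measures how slowly the payoffs level off. We ask whether this guarantee survives when both effects act on the same arm. For payoffs that are non-decreasing in both arguments and concave in the number of pulls, it does not: every policy that adapts to the cumulative increment pays $\Omega(T^{5/7})$. We give a randomized algorithm that attains this exponent. If the payoffs are also concave in time, the optimal exponent returns to $2/3$.

## 1. Introduction

A stochastic Multi-Armed Bandit (MAB) asks a learner to choose repeatedly among options whose payoffs it can only sample. In the *rising* bandits of Metelli et al. (2022), the payoff $\mu_i(t,n)$ of arm $i$ increases with the round $t$ and with the number of pulls $n$. Their model allows both dependencies, while their regret bounds cover the cases in which only one is present.

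The two often occur together. An athlete improves both by training and by competing. A model improves when it is selected for training, and also when its data pipeline is upgraded.

Metelli et al. show that concavity is needed in the rested case, and remark that it is dispensable in the restless case. The regret is of order $T^{2/3}$ in both, up to the rested cumulative increment. One would therefore expect monotonicity in $(t,n)$ and concavity in $n$ to give $T^{2/3}$ in general. We show that they do not, and we find the correct exponent.

**Original Contribution.** We study the smallest term that must be added to the rested cumulative increment in a regret bound. Specifically:

- we prove that this term is $\Omega(T^{5/7})$ without concavity in time (Theorem 4.1);
- we design an algorithm that matches the bound up to factors polynomial in the number of arms $K$ and in $\log T$ (Theorem 5.2);
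- we prove that, with concavity in time, the term is $\widetilde\Theta(K^{1/3}T^{2/3})$, whatever the restless increments are (Theorems 4.1 and 6.1).

| Payoff depends on | Concave in | Exponent | Source |
|---|---|---|---|
| $n$ | $n$ | $2/3$ | Metelli et al.; Fiandri et al. |
| $t$ | not required | $2/3$ | Besbes et al.; Migali et al. |
| $t$ and $n$ | $t$ and $n$ | $2/3$ | this paper |
| $t$ and $n$ | $n$ | $\mathbf{5/7}$ | this paper |

## 2. Related Works

**Rising Bandits.** Heidari et al. (2016) studied noiseless rested payoffs, and Metelli et al. (2022) added noise. For rested arms, Fiandri et al. (2024) proved lower bounds involving $T^{2/3}$ and the cumulative increment. For restless arms, Migali et al. (2025) proved $\Omega(T^{2/3})$ without concavity, matching the upper bound of Besbes et al. (2014). With concavity, they proved $\Omega(T^{3/5})$ and $\widetilde O(T^{7/11})$.

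**Between Rested and Restless Bandits.** The closest work is on graph-triggered bandits (Genalti et al., 2026), which interpolate between the two cases. There, each payoff is a concave function of a single counter. For *decreasing* payoffs, Seznec et al. (2020) handle either case with one algorithm, and show that mixing the two can force linear regret. We know of no earlier regret bound for general rising payoffs $\mu_i(t,n)$.

**Non-Stationary Bandits.** We borrow three ideas. Placing a change in a rarely explored phase follows Garivier and Moulines (2011). Random re-exploration at several scales follows Auer et al. (2019). Estimating a slope from two adjacent windows follows Metelli et al. (2022).

## 3. Problem Setting

Let $2\le K\le T$, with $T$ known, and let $N_i(t)$ count the pulls of arm $i$ before round $t$. Pulling $i$ at round $t$ returns $\mu_i(t,N_i(t)+1)$ plus conditionally centered $1$-subgaussian noise. The payoffs $\mu_i:[T]^2\to[0,1]$ are fixed in advance.

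**Assumption 3.1 (Non-Decreasing Payoff).** Each $\mu_i$ is non-decreasing in both arguments.

**Assumption 3.2 (Concavity in the Pulls).** Each $\mu_i(t,\cdot)$ is concave.

**Assumption 3.3 (Concavity in Time).** Each $\mu_i(\cdot,n)$ is concave.

The first two assumptions hold throughout. The third is used only in Section 6.

**Learning Problem.** Policies may be randomized. The regret $R_\mu(\pi,T)$ is the largest expected total payoff of any policy, minus that of $\pi$.

**Problem Characterization.** The *rested increments* are
$$\gamma_i(t,n)=\mu_i(t,n+1)-\mu_i(t,n),\qquad \gamma(n)=\max_{i,t}\gamma_i(t,n).$$
They are non-increasing in $n$ and at most $1/n$. Define
$$\Upsilon_\mu(T,q)=\sum_{l<T}\gamma(l)^q,\qquad \Gamma_\mu=\sum_{l<T}\min\{1,T\gamma(l)\},\qquad S_\mu=\#\{l<T:\gamma(l)>0\}.$$
On rested instances, $\Upsilon_\mu$ is the cumulative increment of Metelli et al. On restless instances, all three quantities vanish for $q>0$. In general,
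$$\Gamma_\mu\le\inf_{q\in(0,1]}T^q\Upsilon_\mu(T,q)\le S_\mu .$$

The guarantee of their algorithm R-ed-UCB implies rested regret $\widetilde O(KT^{2/3})+O(KT^q\Upsilon_\mu(T,q))$ for all $q$ at once. We state lower bounds with $S_\mu$ and upper bounds with $\Gamma_\mu$, so both apply to guarantees of this form.

## 4. Lower Bounds

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $B\ge K$ and $T\ge65B$, let the noise be standard Gaussian, and consider the guarantee
$$R_\mu(\pi,T)\le A+B\,S_\mu. \tag{1}$$

1. If (1) holds for all instances satisfying Assumptions 3.1 and 3.2, then $A\ge cK(T/B)^{5/7}$.
2. If (1) holds for all rested instances, then $A\ge cK(T/B)^{2/3}$.

Thus an additive term $\widetilde O(T^{2/3})$ is impossible in the joint model, even with a multiplier $B$ as large as $T^{0.06}$. Part 2 is a version of the known rested barrier (Fiandri et al., 2024), included for comparison.

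The intuition is as follows. A policy satisfying (1) pulls a poor restless arm about $A$ times. If a rested slope $1/m$ then appears, the arm's payoff jumps by about $A/m$. This looks like one step of a restless staircase with $L\approx m/A$ steps. To tell the two apart, the policy must spend $m^{2/3}$ pulls on measuring the slope after every step. Missing the slope for one step costs $T/L$, which violates (1) when $T/L\gg m$. Balancing $A\approx Lm^{2/3}$, $m\approx LA$ and $T\approx Lm$ gives $A\approx T^{5/7}$.

## 5. Rising Bandits without Concavity in Time

### 5.1 Probes

A *probe* with half-length $d$ pulls one arm $2d$ times in a row. Its statistic is the mean reward of the second half minus that of the first. Let $\theta$ be the same statistic computed from the payoffs.

**Lemma 5.1.** A probe of arm $i$ starting at round $t$, with $n=N_i(t)$, satisfies
$$d\,\gamma_i(t+d,n+2d)\le \mu_i(t+d,n+2d)-\mu_i(t+d,n+d)\le\theta\le r+2d\,\gamma(n+1),$$
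where $r=\mu_i(t+2d,n+1)-\mu_i(t,n+1)$.

A probe therefore detects a rested slope, but restless growth can cause a false alarm. Randomizing the starting time makes false alarms rare.

### 5.2 The Algorithm

Suppose $T=L^7$ with $L$ a power of two; the general case is reduced to this one in Appendix A.2. For a large absolute constant $C_0$, set
$$\lambda=\lceil C_0\log T\rceil,\qquad M=L^5,\qquad y=1/L,\qquad W=12K\lambda^2L .$$
A *rate* is a number $\delta\in\{L^{-2},2L^{-2},4L^{-2},\dots,1\}$. Put
$$d_\delta=\big\lceil\lambda(M/\min\{\delta,y\})^{2/3}\big\rceil,\qquad b=2d_y=2\lambda L^4 .$$

**Algorithm 1 (R-both-Probe).** For each arm $i$, draw an independent offset $U_i$ uniformly from $[M]$, and pull the arm $M+U_i$ times. Set $x_{i,k}=-1$ for $k\le0$. Then perform *steps* $k=1,2,\dots$ as follows.

1. **Monitor.** Pull each arm $\lambda L^2$ times. Let $x_{i,k}$ be the larger of $x_{i,k-1}$ and the sample mean clipped to $[0,1]$. Put $p_{i,k}=y+x_{i,k}-x_{i,k-W}$. Rate $\delta$ is *enabled* for arm $i$ if $\delta\le p_{i,k}$.

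2. **Make $M$ main pulls.** An arm is *young* if it had fewer than $L^6$ pulls when the step began. If some young arm has $x_{i,k}\ge\max_jx_{j,k}-2y$, give all $M$ main pulls to one such arm. Otherwise, run a fresh UCB with bonus $\sqrt{\lambda/n}$ on the arms that are not young, using only this step's main pulls.

3. **Probe and train.** Before each main pull, go through all pairs $(i,\delta)$ and flip an independent coin with bias $\delta/M$ for each.
   - On heads, if $\delta$ is enabled for $i$, probe arm $i$ with half-length $d_\delta$. The probe is *positive* if its statistic is at least $4d_\delta\delta/M$.
   - Assign the probe to group $(i,\delta,j)$, where $2^jM\le N_i<2^{j+1}M$ at its start.
   - When a group reaches $2\lambda$ positive probes, immediately *train* arm $i$ by pulling it $2^jM$ times.

4. **Pad.** Let $Y_i$ count all pulls of $i$ so far in padding and in probes of rate $\delta>y$. Pull $i$ until $Y_i\ge\Lambda_{i,k}:=4b\sum_{k'\le k}p_{i,k'}$.

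**Regret Analysis.** The algorithm uses no knowledge of the increments.

**Theorem 5.2.** There are absolute constants $C,c$ such that, under Assumptions 3.1 and 3.2,
$$R_\mu(\text{R-both-Probe},T)\le C(K\log T)^c\big(T^{5/7}+\Gamma_\mu\big).$$

Enabling every rate permanently would cost about $T/M^{1/3}$ rounds, which balances $M$ only at $T^{3/4}$. We instead enable high rates only after the arm's observed payoff has risen.

A steep rested slope can appear without such a rise, but only if the pull count lies in a short interval determined by the instance. The offset $U_i$ makes this unlikely. Padding, and playing young arms in multiples of $M$, prevent the algorithm's own decisions from undoing the offset.

## 6. Rising Bandits with Concavity in Time

Under Assumption 3.3, a payoff grows by at most $1/t$ between rounds $t$ and $t+1$. An optimistic rule then suffices.

**Algorithm 2 (R-both-UCB).** Restart on each epoch $[\tau,2\tau)$, for $\tau=1,2,4,\dots$, with $s=K/\tau$ and $d=\lceil(\lambda/s^2)^{1/3}\rceil$. Repeatedly probe an arm of largest index, using half-length $d$. A probe is positive if its statistic is at least $4ds$.

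An arm has index $+\infty$ before its first probe in the epoch and after a positive probe. After any other probe, started at round $t'$ and with second-half mean $x$, its index at round $t$ is $x+(t-t')/\tau$.

**Theorem 6.1.** Under Assumptions 3.1–3.3,
$$R_\mu(\text{R-both-UCB},T)=O\big((K^{1/3}T^{2/3}+K\Gamma_\mu)\log T\big).$$

This covers the full model of Metelli et al. By part 2 of Theorem 4.1, the first term is optimal in both $K$ and $T$, up to logarithms, given the second.

## 7. Discussion and Conclusions

The $T^{2/3}$ guarantee extends to payoffs that depend on both time and pulls when they are concave in time. Without that assumption, the optimal exponent is $5/7$, which is larger than in either pure case.

Both statements concern policies that adapt to unknown rested increments. We have not optimized the powers of $K$ and $\log T$ in Theorem 5.2. Its proof also needs the payoffs to be fixed before the offsets are drawn, and we leave adaptively chosen payoffs open.

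## A. Proofs and Derivations

### A.1 Proofs of Section 4

Let $L,m$ be positive integers with $T\ge65BLm$. Split $[T]$ into $L$ consecutive phases, each of length at least $64Bm$. Draw independent $Z_{i,j}$ uniformly from $[0,1/(4L)]$. For $t$ in phase $j$, put $f_i(t)=\sum_{j'\le j}Z_{i,j'}\le1/4$.

In the *base* instance, $\mu_1\equiv1/2$ and $\mu_i(t,n)=f_i(t)$ for $i\ge2$. *Alternative* $(i,j)$ changes only arm $i$, to
$$\mu_i(t,n)=f_i(t)+s\min\{n,m\}\,\mathbf 1\{t\text{ lies in phase }j\text{ or later}\},\qquad s=\frac{3}{4m}.$$
All realizations satisfy Assumptions 3.1 and 3.2. The base has $S_\mu=0$, and each alternative has $S_\mu\le m$.

**Lemma A.1.** If (1) holds on all these instances, then
$$\alpha:=\frac{A}{K-1}\ge\frac1{64}\min\{Lm^{2/3},\,m/L\}.$$

*Proof.* Suppose not. All probabilities below include the draw of the $Z_{i,j}$.

In the base instance, each pull outside arm 1 loses at least $1/4$. Some arm $i\ge2$ therefore has at most $4\alpha$ expected pulls, and at most $4\alpha/L$ of them in some phase $j$. Let $n_0=\lfloor m^{2/3}/4\rfloor$, and let $F$ be the event that $i$ is pulled more than $n_0$ times in phase $j$. By Markov's inequality,
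$$P_{\rm base}(F)\le\frac{16\alpha}{Lm^{2/3}}<\frac{16}{64}.$$

Condition on all randomness except $Z_{i,j}$ and the noise of arm $i$ in phase $j$. This fixes the number $N$ of earlier pulls of $i$, which is the same in the base and in alternative $(i,j)$. In both instances, $F$ is the same function of the first $n_0$ rewards of $i$ in phase $j$.

The alternative shifts the $k$-th such reward by $s\min\{N,m\}+v_k$, with $0\le v_k\le sk$. Absorbing the common shift into $Z_{i,j}$ costs at most $4LsN$ in total variation. By Pinsker's inequality, the remaining Gaussian shift costs at most $\|v\|_2/2\le sn_0^{3/2}/2\le3/64$. Averaging over the conditioning gives
$$P_{\rm alt}(F)<\frac{16}{64}+\frac{12L\alpha}{m}+\frac3{64}<\frac12.$$

In the alternative, define a reference payoff equal to $1/2$ before phase $j$ and to $f_i(t)+3/4$ from that phase on. Playing arm 1 and then switching to arm $i$ earns the total reference payoff, less at most $m$. The learner never exceeds the reference payoff. It also falls short by at least $1/4$ whenever it avoids arm $i$ in phase $j$. Its average regret is therefore at least
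$$\tfrac18(64Bm-n_0)-m\ge6Bm .$$
But (1) bounds this regret by $A+Bm\le2Bm$, a contradiction. ∎

*Proof of Theorem 4.1.* For part 1, take $L=\lfloor(T/(65B))^{1/7}\rfloor$ and $m=L^6$. For part 2, take $L=1$ and $m=\lfloor T/(65B)\rfloor$. In the latter case, all the instances are rested. ∎

### A.2 Proofs of Section 5

Extend each payoff beyond $T$ by keeping it constant in each argument. We bound
$$\mathbb E\sum_{t\le T}\Big(\max_i\mu_i(t,T)-\mu_{I_t}(t,N_{I_t}(t)+1)\Big). \tag{2}$$
This dominates the regret, and its summands lie in $[0,1]$.

*Proof of Lemma 5.1.* Omit the arm index. The number $\theta$ is the average, over $j\in[d]$, of
$$\mu(t+d+j-1,n+d+j)-\mu(t+j-1,n+j).$$
By monotonicity in time, each term is at least $\mu(t+d,n+d+j)-\mu(t+d,n+j)$. Concavity now gives both lower bounds. Each term is also at most $\mu(t+2d,n+2d)-\mu(t,n+1)\le r+2d\gamma(n+1)$. ∎

**Conventions.** Write $u\lesssim v$ for $u\le C(K\log T)^cv$, with absolute $C,c$.

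Rounding $T$ up to a power of $2^7$ increases $T$ and $\Gamma_\mu$ by a factor of at most $128$, so we assume $T=L^7$. We also assume $L\ge C_2K\lambda^3$ for a large absolute constant $C_2$, since otherwise $T\lesssim T^{5/7}$ and there is nothing to prove. In particular, $d_\delta\le M$. There are at most $\lambda$ rates.

For the analysis, let the algorithm complete $L^2+2$ steps, which continues it beyond round $T$. Let $t_k$ be the first round of step $k$, and $t_k^+$ the first round after its monitoring. Define
$$m=\#\{l:\gamma(l)>1/T\}\le\Gamma_\mu,\qquad \ell_i(t)=\mu_i(t,N_i(t)+1).$$
Each $\ell_i$ is non-decreasing. We omit the arm index when one arm is fixed, so $\gamma(t,n)$ means $\gamma_i(t,n)$.

A round that is not a main pull is a *service* round. A round is *plain* if both it and its predecessor are main pulls.

The *start time* of a coin is the round at which its probe would begin. Distinct coins of one pair $(i,\delta)$ have distinct start times. Every plain round is a start time for every pair. A coin of rate $\delta$ with start time $t$ is called

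- *hot* if $\gamma(t+d_\delta,N(t)+2d_\delta)\ge5\delta/M$;
- *suspect* if $\mu(t+2d_\delta,N(t)+1)-\ell(t)\ge d_\delta\delta/M$.

Both properties are determined before the flip.

**The good event.** Let $\mathcal E$ be the event on which the following statements hold.

- Each monitoring mean, probe statistic and UCB mean differs from its noiseless counterpart by at most $y$, $d_\delta\delta/M$ and $\sqrt{\lambda/n}$, respectively.
- Fix any pair $(i,\delta)$ and any interval of its coins. Select all the coins, or the enabled ones, or the enabled hot ones, or the suspect ones. The number $h$ of selected heads and the sum $q$ of selected biases satisfy
$$h\le2q+\lambda,\qquad q\le2h+\lambda. \tag{3}$$

There are polynomially many such statements. By the subgaussian martingale tail bound and Lemma B.1, each fails with probability at most $2e^{-\lambda/4}$. Thus $P(\mathcal E)\ge1-1/T$ when $C_0$ is large. On $\mathcal E$, for $k\ge1$,
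$$\ell(t_k)-y\le x_k\le\ell(t_k^+)+y. \tag{4}$$

**Lemma A.2.** On $\mathcal E$, the following hold.

(a) At the end of step $k$, each arm has $\Lambda_k\le Y_k\le\Lambda_k+2b\lambda^2$.

(b) There are at most $Q:=2Km+C_1K^2\lambda^3M$ service rounds, where $C_1$ is absolute.

(c) Each pair $(i,\delta)$ has at most $5\lambda^2M/\delta$ enabled hot coins.

*Proof.* (a) The lower bound holds by construction. Let $k_0\le k$ be the last step with $Y_{k_0}<\Lambda_{k_0}+1$, allowing $k_0=0$. No padding occurs in steps $k_0+1,\dots,k$. The rates enabled in step $k'$ sum to at most $2p_{k'}$. Hence (3) gives
$$Y_k-Y_{k_0}\le4b\sum_{k_0<k'\le k}p_{k'}+b\lambda^2,$$
and the upper bound follows.

(b) First consider training. Since $\sum_t(\ell(t+2d_\delta)-\ell(t))\le2d_\delta$, each pair has at most $2M/\delta$ suspect coins. By (3), fewer than $2\lambda$ of them show heads.

If $N(t)\ge m$, then $\gamma(N(t)+1)\le1/T\le\delta/M$. By Lemma 5.1, a positive probe starting at such a round comes from a suspect coin. So only groups with $2^jM<m$ can cause training. Training moves the arm out of range $j$, and hence totals at most $2m$ pulls per arm.

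Initialization and monitoring take $O(\lambda M)$ pulls per arm. Telescoping gives $\sum_kp_k\le3W$, so part (a) gives $Y=O(K\lambda^3M)$. By (3), the remaining probes take at most
$$\sum_{\delta\le y}(4L^2\delta+\lambda)\,2d_\delta=O(\lambda^2M)$$
pulls per arm. Summing over the arms proves (b).

(c) By (b), the run has polynomial length, so at most $\lambda$ values of $j$ occur. Each group receives at most $2\lambda$ positive probes. By Lemma 5.1, every enabled hot coin that shows heads produces a positive probe. Thus $h\le2\lambda^2$, and (3) gives $q\le5\lambda^2$. ∎

In particular, at most $2Q$ rounds are not plain.

**Lemma A.3.** On $\mathcal E$, fix an arm, a position $a$ and a rate $\delta$. The number of plain rounds $t$ at which $\delta$ is enabled, $N(t)<a$, and $\gamma(t+d_\delta,a)\ge5\delta/M$ is $\lesssim M/\delta$.

*Proof.* If $N(t)+2d_\delta\le a$, the coin starting at $t$ is hot, and Lemma A.2(c) applies.

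The other rounds have $a-2d_\delta<N(t)<a$. Let $k_1$ and $k_2$ be the first and last steps containing one of them. The arm is pulled fewer than $2d_\delta$ times in the steps strictly between these two. By Lemma A.2(a),
$$4b\sum_{k_1<k<k_2}p_k\le2d_\delta+2b\lambda^2 .$$
Now $d_\delta\le b\max\{1,y/\delta\}$, and $p_k\ge\max\{\delta,y\}$ whenever $\delta$ is enabled. So at most $2+\lambda^2/\delta$ steps contribute. Each has at most $M$ plain rounds. ∎

The next lemma shows that a steep slope rarely appears without a visible rise.

**Lemma A.4.** Suppose $M<a\le m\le L^6$. Let $y\le\rho\le\delta$ be rates with $2y\le\delta\le1/5$. Fix an arm and a round $t\le T$ with $\gamma(t+b/2,a)\ge5\delta/M$.

Call $t$ *$\rho$-hidden* if it is plain, $N(t)<a$, and its step $k$ satisfies $x_{k+2}-x_{k-W}\le2\rho$. Then
$$P(\mathcal E\cap\{t\text{ is }\rho\text{-hidden}\})\lesssim\rho/\delta .$$

*Proof.* Define the non-random objects
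$$t^-=t-(W-1)M,\qquad \phi(n)=\mu(t+b/2,n),\qquad \psi(n)=\mu(t^-,n).$$
Work on the stated event, and put $n=N(t)+1$ and $n^-=N(t^-)+1$.

*(i) The pull count has barely moved.* Since $2\rho<1$, we have $k>W$. Since $m\le L^6$, we have $Q\le3KL^6$, and therefore
$$(W-1)M>2Q+5\lambda^2L^6. \tag{5}$$
Every step has between $M$ and $M+Q$ rounds. Thus $t_{k-W+1}\le t^-\le t_k$ and $t+b/2\le t_{k+2}$. By (4),
$$x_{k-W}-y\le\psi(n^-)\le\psi(n)\le\phi(n)\le x_{k+2}+y. \tag{6}$$
The two ends differ by at most $4\rho$. Also $\phi(n^-)\ge\psi(n^-)$, and the increments of $\phi$ up to $a$ are at least $5\delta/M$. Hence
$$\phi(n)-\psi(n)\le4\rho,\qquad n-n^-\le M\rho/\delta. \tag{7}$$

*(ii) The pull count lies in a short non-random interval.* Rate $y$ is always enabled. By (5) and Lemma A.2(c), some plain round $u\in[t^-,t)$ has a rate-$y$ coin that is not hot:
$$\gamma(u+b/2,N(u)+b)<5y/M .$$
For every $n'\ge n$, monotonicity and concavity give
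$$\begin{aligned}
\psi(n')&\le\mu(u+b/2,N(u)+b)+\frac{5y}{M}\big(n'-N(u)-b\big)_+\\
&\le\phi(n+b)+\frac{5y}{M}(n'-n+M)\\
&\le\phi(n)+(2\lambda+5)y+\frac{5y}{M}(n'-n).
\end{aligned} \tag{8}$$
The second line uses (7). The third uses $n>M$, which gives $\phi(n+b)-\phi(n)\le b/M=2\lambda y$.

Let $\mathcal H$ be the set of all $n\in(M,a]$ that satisfy $\phi(n)-\psi(n)\le4\rho$ and, for every $n'\ge n$, the final bound in (8). This set is non-random, and it contains the realized $n$. For any $n<n'$ in $\mathcal H$,
$$\frac{5\delta}{M}(n'-n)\le\phi(n')-\phi(n)\le4\rho+(2\lambda+5)y+\frac{5y}{M}(n'-n).$$
Since $y\le\delta/2$ and $y\le\rho$, we get $\operatorname{diam}\mathcal H\lesssim M\rho/\delta$. The increments of $\phi$ beyond $M$ are at most $1/M$, so $\operatorname{diam}\phi(\mathcal H)\lesssim\rho/\delta$.

*(iii) Few offsets lead to this interval.* The arm has been young in every step so far. Its main pulls in completed steps, and its training pulls, therefore come in multiples of $M$. Consequently,
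$$N(t_k)\equiv U+\lambda L^2(k-1)+G_k+Y_{k-1}\pmod M, \tag{9}$$
where $G_k$ counts its pulls in probes of rate at most $y$ before step $k$. These rates are always enabled, so $G_k$ depends only on $k$ and the coins. We now localize each term of (9) other than $U$.

- By (ii), (7) and $t^-\le t_k$, the count $N(t_k)$ lies in a non-random interval of length $\lesssim M\rho/\delta$.
- The step index lies in the non-random interval $[(t-Q)/M,\,t/M+1]$, of length at most $3KL+1$. Over this interval, $\lambda L^2(k-1)$ varies by $\lesssim L^3$. By (3), $G_k$ takes $\lesssim1$ values there.
- Telescoping gives
$$\Lambda_{k-1}=4b\Big((k-1)y+\sum_{k'=k-W}^{k-1}(x_{k'}+1)\Big).$$
By (6), each $x_{k'}$ in this sum is within $3\rho$ of $\phi(\mathcal H)$. Moreover, $bW\lesssim M$ and $b\lesssim My\le M\rho/\delta$. Together with Lemma A.2(a), this places $Y_{k-1}$ in a non-random interval of length $\lesssim M\rho/\delta$.

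By (9), $U\bmod M$ belongs to a set determined by the coins alone. On the stated event, this set has size $\lesssim M\rho/\delta$. The offset $U$ is uniform and independent of the coins, which proves the lemma. ∎

**Lemma A.5.** Fix an arm, a position $M<a\le m$, and a rate $\delta\le1/5$. Let
$$\mathcal T=\{t\le T:\gamma(t+d_\delta,a)\ge5\delta/M\},\qquad X_{a,\delta}=\#\{t\in\mathcal T:N(t)<a\}.$$
Then $\mathbb E[X_{a,\delta}\mathbf 1_{\mathcal E}]\lesssim M/\delta+Q$.

*Proof.* Write $X=X_{a,\delta}$. If $\delta\le y$, the rate is always enabled and Lemma A.3 suffices.

Suppose $\delta>y$. All rates at least $y$ have half-length $b/2$, so Lemma A.3 at rate $y$ gives $X\lesssim M/y+Q$ on $\mathcal E$. If $m>L^6=M/y$, this is $\lesssim Q$. We may therefore assume $m\le L^6$.

Fix a rate $\rho\in[y,\delta]$. A round counted by $X$ that is not $\rho$-hidden is of one of three kinds.

- It is not plain. There are at most $2Q$ such rounds.
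- It is plain and $\rho$ is enabled. By Lemma A.3, there are $\lesssim M/\rho$ such rounds.
- It is plain and $x_{k+2}-x_k>\rho$. This happens in at most $2/\rho$ steps, and so in at most $2M/\rho$ such rounds.

Choose $\kappa\lesssim1$ so that, on $\mathcal E$, the number of these rounds is at most $Z(\rho):=\kappa(M/\rho+Q)$ for every $\rho$, and also $X\le Z(y)$.

Since $N$ is non-decreasing, $X$ counts an initial segment of the non-random set $\mathcal T$. If $X\ge z\ge2Z(\rho)$, at least half of the first $z$ elements of $\mathcal T$ are $\rho$-hidden. Markov's inequality and Lemma A.4 give
$$P(\mathcal E\cap\{X\ge z\})\lesssim\rho/\delta\qquad\text{for all integers }z\ge2Z(\rho).$$
Summing over $z$,
$$\mathbb E[X\mathbf 1_{\mathcal E}]\lesssim Z(\delta)+\sum_{y<\rho\le\delta}\big(Z(\rho/2)-Z(\rho)\big)\frac\rho\delta\lesssim Q+\frac M\delta .\qquad∎$$

*Proof of Theorem 5.2.* The complement of $\mathcal E$ contributes at most $1$ to (2), and service rounds contribute at most $Q$. Put $\ell^*(t)=\max_i\ell_i(t)$. On main pulls, we split each summand at $\ell^*(t)$.

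*Loss against the current payoffs.* Replacing $\ell^*(t)$ by $\ell^*(t_k)$ throughout step $k$ costs at most $M$ in total, by telescoping.

At most $KL$ steps are given to young arms. By (4), each main pull in such a step has payoff at least $\ell^*(t_k)-4y$. These steps cost at most $4KM$.

In a UCB step, some arm $j$ that is not young has $\ell_j(t_k^+)\ge\ell^*(t_k)$. This is immediate if an arm attaining $\ell^*(t_k)$ is not young. Otherwise, that arm trails the largest estimate by more than $2y$. The arm with the largest estimate is not young, and (4) gives the claim for it.

The UCB index of $j$ is therefore at least $\ell^*(t_k)$ throughout the step. An arm with $n\ge1$ main pulls in this step has index at most its current payoff plus $2\sqrt{\lambda/n}$. So the step costs at most $K+4\sqrt{\lambda KM}$, and all UCB steps together cost $\lesssim L^{9/2}\le M$.

*Loss from missing pulls.* After initialization,
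$$\max_i\mu_i(t,T)-\ell^*(t)\le\sum_i\sum_{M<a<T}\gamma_i(t,a)\,\mathbf 1\{N_i(t)<a\}.$$
Summed over $t\le T$, the positions $a>m$ contribute at most $K\Gamma_\mu$.

Fix an arm and a position $M<a\le m$. Rounds with $\gamma(t,a)<5/T$ contribute at most $5$. Every other round satisfies $5\delta/M\le\gamma(t,a)<10\delta/M$ for some rate $\delta\le M/(5a)$, because $\gamma(t,a)\le1/a$. Shifting these rounds back by $d_\delta$ shows that at most $d_\delta+X_{a,\delta}$ of them have $N(t)<a$. By Lemma A.5, the expected contribution of this position on $\mathcal E$ is at most
$$5+\sum_{\delta\le M/(5a)}\frac{10\delta}{M}\big(d_\delta+\mathbb E[X_{a,\delta}\mathbf 1_{\mathcal E}]\big)\lesssim1+\frac Qa .$$
Summing over arms and positions gives $\lesssim m+Q$. Finally, $Q\lesssim M+m$, $M=T^{5/7}$ and $m\le\Gamma_\mu$. ∎

### A.3 Proofs of Section 6

*Proof of Theorem 6.1.* With probability at least $1-1/T$, every probe statistic and every second-half mean has noise at most $ds$ in absolute value. Work on this event and fix an epoch. Within it, Assumption 3.3 bounds growth in time by $1/\tau$ per round. The quantity $r$ of Lemma 5.1 therefore satisfies $r\le2d/\tau\le ds$.

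A positive probe has $\theta\ge3ds$. By Lemma 5.1, its starting count $n$ satisfies $\gamma(n+1)\ge s\ge1/T$, so $n+1\le\Gamma_\mu$. Each arm thus has at most $1+\Gamma_\mu/(2d)$ positive probes in the epoch. Probes chosen with infinite index, together with an unfinished last probe, cost $O(Kd+K\Gamma_\mu)$.

Any other completed probe has $\theta<5ds$. Suppose it starts at $t'$ and has second-half mean $x$. Lemma 5.1 and concavity give
$$\mu_i(t'+d,T)\le x+6ds+\varepsilon,\qquad \varepsilon:=\sum_{l<T}\min\{\gamma(l),5s\}.$$

Now suppose arm $I$ is chosen at round $t$ with finite index, so that all indices are finite. Let $t'_I$ and $x_I$ refer to its previous probe. Throughout the new probe, the benchmark in (2) is at most
$$x_I+(t-t'_I)/\tau+7ds+\varepsilon,$$
while the payoff is at least $x_I-ds$.

For each arm, the gaps $t-t'_I$ sum to at most $\tau$. The total cost of these probes is therefore at most
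$$2dK+8ds\tau+\tau\varepsilon\le10Kd+5K\Gamma_\mu .$$
Since $d\le1+\lambda^{1/3}(\tau/K)^{2/3}$ and $K\le T$, summing over the $O(\log T)$ epochs proves the theorem. ∎

## B. Technical Lemmas

We use the following standard martingale bound.

**Lemma B.1.** Let $\xi_1,\dots,\xi_n$ be adapted $\{0,1\}$-valued variables with conditional means $q_1,\dots,q_n$. With probability at least $1-2e^{-\lambda/2}$,
$$\sum_j\xi_j\le2\sum_jq_j+\lambda\qquad\text{and}\qquad\sum_jq_j\le2\sum_j\xi_j+\lambda .$$

*Proof.* The processes $\exp\sum_j(\xi_j-(e-1)q_j)$ and $\exp\sum_j((1-e^{-1})q_j-\xi_j)$ are supermartingales starting at $1$. Apply Markov's inequality to each at level $e^{\lambda/2}$. ∎
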